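\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\mm}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Span}{\operatorname{span}}

\title{Several Vanishing Events and the Exact Order of the\\ Regularity Cost in Linear Stieltjes Systems}
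\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear Stieltjes system with constant coefficients and finitely many events is steered from the origin to a given target, at a cost equal to the $g$-H\"older seminorm of exponent $\alpha$ of the trajectory. Fern\'andez recently identified the targets whose cost stays bounded when $\alpha>1$ and one event weight tends to zero. We determine the order of the cost for every reachable target, every $\alpha>0$ and all positive event weights. The order is given by ratios of maximal weights of families of disjoint lattice paths. The constants depend on the system, the target and the number of events, but not on the weights. It follows that, when any number of events vanish at unrelated rates, the targets whose cost obeys a prescribed growth bound form an explicit sum of intersections of Krylov spaces and their preimages. For power-law weights, the cost of each nonzero reachable target is asymptotic to a constant times a power, and the exponent is computed from minimum-cost flows. For one vanishing event and $\alpha>1$ we obtain all blow-up exponents in closed form. They show that neither of the two known lower bounds gives the true order in general.
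\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a system can be actuated at only $N$ instants and that several of these opportunities deteriorate, each at its own speed. A target may remain reachable throughout, while the trajectories that reach it become less and less regular. How fast is regularity lost, and how does the answer depend on the target? This paper answers both questions for linear Stieltjes systems with constant coefficients, a finite atomic clock and zero initial state.

Such a system is described by matrices $A,B$ and by the weights $\mm=(m_1,\dots,m_N)$ of the events. Its reachable space is the Krylov space $\cK_N$, where
\[
 \cK_r:=\Ran B+\Ran AB+\dots+\Ran A^{r-1}B,\qquad \cK_0:=\{0\},
\]
whatever the positive weights are \cite[Theorem~2.1]{F}. Let $\Lambda_{\alpha,\mm}(d)$ be the least $g$-H\"older seminorm of a trajectory from $0$ to $d$. For $\alpha>1$ this seminorm is the largest of the numbers $\|x_j-x_{j-1}\|/m_j^\alpha$, by a theorem of \.Ilter, Duru and Koca \cite{IDK}. The cost therefore detects small weights, although the reachable space does not.

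The closest earlier work is that of Fern\'andez \cite{F}. There $\alpha>1$, one weight $m_\ell=\eps$ tends to zero, and the others are fixed. The main result \cite[Theorem~5.4]{F} states that the cost stays bounded exactly on
\begin{equation}\label{eq:old}
 \cB_\ell=\bigl(\cK_{\ell-1}\cap A^{-1}(\Ran B)\bigr)+\cK_{N-\ell}.
\end{equation}
Outside this space, \cite[Propositions~6.2 and~6.5]{F} give lower bounds of order $\eps^{-\alpha}$ if $d\notin\cK_{N-1}$ (range loss) and of order $\eps^{1-\alpha}$ if $d\in\cK_{N-1}$ (compatibility loss). The true order is found there only in examples, and several vanishing events are proposed as an extension.

We prove an estimate that is uniform in all the weights. In Section~\ref{sec:paths} we define numbers $\lambda_{k,i}$ that depend only on $\alpha$ and $\mm$. Each is a ratio of two maxima of monomials in the weights, and the monomials are indexed by families of disjoint lattice paths. Expand a nonzero reachable target in a Brunovsk\'y basis, $d=\sum d_{\nu,i}e_{\nu,i}$, where the $\nu$th chain has length $k_\nu$. Theorem~\ref{thm:cost} states that
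\begin{equation}\label{eq:intro-cost}
 \Lambda_{\alpha,\mm}(d)\asymp\max\{\lambda_{k_\nu,i}:d_{\nu,i}\ne0\}
 \qquad\text{for all }\alpha>0,\ \mm\in(0,\infty)^N,
\end{equation}
with constants that depend only on $A$, $B$, the basis, $N$ and $d$.

Now let the weights depend on $\eps$ in any way, and let $\phi(\eps)>0$ be any budget. Put
\[
 \cS_r:=\{y\in\R^n:A^ry\in\cK_r\},\qquad\text{so that }\cS_1=A^{-1}(\Ran B).
\]
Theorem~\ref{thm:main} identifies the space of targets with cost $O(\phi)$ as
\begin{equation}\label{eq:intro-main}
 \cB(\phi)=\sum_{\substack{1\le i\le N,\ r\ge1\\ \lambda_{i+r-1,i}=O(\phi)}}\cK_i\cap\cS_r .
\end{equation}
The system enters this formula only through the summands. The clock, the exponent and the budget enter only through the index set. Formula \eqref{eq:old} is the case of one vanishing weight, $\alpha>1$ and $\phi=1$.

The result is new even in the setting of \cite{F}. Every reachable target outside $\cB_\ell$ has
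\[
 \Lambda_{\alpha,\mm}(d)\sim c\,\eps^{1-\alpha-h(d)}
\]
for some $c>0$ and an explicit integer $0\le h(d)\le\ell$ (Theorem~\ref{thm:one}). In particular, range loss for a reachable target always has the order $\eps^{1-\alpha-\ell}$, which equals $\eps^{-\alpha}$ only when the first event vanishes.

The difficulty in \eqref{eq:intro-cost} is cancellation. The cost is comparable to a ratio of maximal minors, and each minor is a signed sum over families of paths. Because the cost involves intermediate states, paths may end in the interior of the lattice. Both signs then occur, and a minor can vanish although its terms do not. Different coordinates of the target could also offset one another. We show that neither effect changes the order of the largest minor, with no genericity assumption on the weights or on the target.

Several ingredients are classical: the normal form of Brunovsk\'y \cite{Br}, the path lemma of Lindstr\"om and of Gessel and Viennot \cite{Li,GV}, and the maximal-volume principle \cite{GT}. That assignment problems give the orders of determinants and eigenvalues for \emph{generic} coefficients is also well known \cite{Mu,ABG}. Those results do not apply here, since the coefficients are repeated and the minors can be degenerate. The sign obstruction resembles the supported sequences of Birkhoff interpolation \cite{AS}, although we use no theorem from that theory. Krylov flags also govern the energy of fast controls in continuous time \cite{Se,TZ}, where there is one small parameter and no constraint on intermediate states. Our contribution is the non-cancellation argument and its consequences \eqref{eq:intro-cost} and \eqref{eq:intro-main}.

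Section~\ref{sec:framework} reduces the problem to chains of integrators, and Section~\ref{sec:paths} introduces the paths. Section~\ref{sec:cancel} deals with cancellation. The main theorems are proved in Section~\ref{sec:main}, and the blow-up rates are derived in Section~\ref{sec:rates}. Section~\ref{sec:benchmark} treats the position--velocity model, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Stieltjes framework and the regularity cost}\label{sec:framework}

\subsection{The atomic clock}

Let $g$ be a nondecreasing left-continuous derivator whose Stieltjes measure consists of $N$ atoms, with weights $m_1,\dots,m_N>0$ in temporal order. Let $A$ be a real $n\times n$ matrix and $B\ne0$ a real matrix with $n$ rows. If $x_j$ is the state after event $j$, the equation $x'_g=Ax+Bu$ with zero initial state reads
\begin{equation}\label{eq:system}
 x_j=x_{j-1}+m_j(Ax_{j-1}+Bu_j),\qquad 1\le j\le N,\qquad x_0=0;
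\end{equation}
see \cite[Section~2]{F}. For $\alpha>0$ the $g$-H\"older seminorm of the trajectory is
\[
 [x]_{\alpha,g}=\max_{0\le t<j\le N}\frac{\|x_j-x_t\|}{(m_{t+1}+\dots+m_j)^\alpha}.
\]
We let $\Lambda_{\alpha,\mm}(d)$ be its infimum over the solutions of \eqref{eq:system} with $x_N=d$, and $+\infty$ if there are none. Put
\[
 \eta_j:=m_j^{1-\alpha}.
\]
Then $\|x_j-x_{j-1}\|/m_j^\alpha=\eta_j\|Ax_{j-1}+Bu_j\|$, and the triangle inequality gives
\begin{equation}\label{eq:jumps}
 \max_j\eta_j\|Ax_{j-1}+Bu_j\|\le[x]_{\alpha,g}\le N\max_j\eta_j\|Ax_{j-1}+Bu_j\|.
\end{equation}

\subsection{Reduction to chains of integrators}

The cost depends only on the states, so feedback does not change it. All trajectories lie in $\cK_n$, and the restriction of $(A,B)$ to $\cK_n$ is controllable. By Brunovsk\'y's theorem \cite{Br}, there are a matrix $G$ and a basis
\[
 e_{\nu,i},\qquad 1\le\nu\le\operatorname{rank}B,\quad 1\le i\le k_\nu,
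\]
of $\cK_n$ such that the $e_{\nu,1}$ span $\Ran B$, and $A+BG$ maps $e_{\nu,i}$ to $e_{\nu,i+1}$ for $i<k_\nu$ and $e_{\nu,k_\nu}$ to $0$. We fix such a basis. The spaces $\cK_r$ are invariant under feedback, and $(A+BG)^ry-A^ry\in\cK_r$ for all $y$. Hence
\begin{equation}\label{eq:basis}
 \cK_i=\Span\{e_{\nu,a}:a\le i\},\qquad
 \cK_i\cap\cS_r=\Span\{e_{\nu,a}:a\le i,\ k_\nu-a+1\le r\}.
\end{equation}

In this basis \eqref{eq:system} splits into independently controlled chains. The \emph{chain of length $k$} is
\begin{equation}\label{eq:chain}
 x_j^i=x_{j-1}^i+m_jx_{j-1}^{i-1},\qquad x_0^i=0\qquad(1\le i\le k),
\end{equation}
where $x_{j-1}^0:=u_j$ is a free scalar control. We write $e_1,\dots,e_k$ for its coordinate vectors. Its cost is
\[
 \Gamma_k(d):=\inf\Bigl\{\max_{1\le j\le N}\ \max_{0\le i<k}\eta_j|x_{j-1}^i|\ :\ x_N=d\Bigr\},
 \qquad d\in\R^k.
\]
Note that the top coordinate $x^k$ is not charged. Let $d\in\cK_n$ have coordinates $d_\nu=(d_{\nu,i})_i$ on the $\nu$th chain. By \eqref{eq:jumps} and the equivalence of norms,
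\begin{equation}\label{eq:split}
 C^{-1}\max_\nu\Gamma_{k_\nu}(d_\nu)\le\Lambda_{\alpha,\mm}(d)\le C\max_\nu\Gamma_{k_\nu}(d_\nu),
\end{equation}
where $C$ depends only on $N$ and the basis.

In \eqref{eq:chain} we have $x_j^i=0$ for $i>j$, and the last $\min\{k,N\}$ controls act triangularly on the terminal state. So the reachable space is spanned by the $e_i$ with $i\le\min\{k,N\}$. On this space
\begin{equation}\label{eq:long}
 \Gamma_k=\Gamma_N\qquad\text{if }k>N.
\end{equation}
It is therefore enough to study chains with $k\le N$.

\section{Finite atomic clocks and lattice paths}\label{sec:paths}

Fix $1\le k\le N$. Write $[k]=\{1,\dots,k\}$ and $I_i=[k]\setminus\{i\}$.

\subsection{Configurations and their weights}

Consider the directed graph with vertices $(t,i)$, where $0\le t\le N$ is the \emph{time} and $0\le i\le k$ is the \emph{level}. Step $j$, for $1\le j\le N$, has two kinds of edges:
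\begin{align*}
 \text{flat:}\quad&(j-1,i)\to(j,i),\quad 1\le i\le k,&&\text{of weight }1,\\
 \text{rising:}\quad&(j-1,i)\to(j,i+1),\quad 0\le i<k,&&\text{of weight }m_j.
\end{align*}
The \emph{sources} are the $N$ vertices $(j-1,0)$. By \eqref{eq:chain}, the coefficient of $u_j$ in $x_t^i$ is the sum of the weights of the paths from $(j-1,0)$ to $(t,i)$.

\begin{definition}\label{def:config}
A \emph{configuration} $F$ is a family of $N$ vertex-disjoint paths, one starting at each source, none of which ends at level $k$ before time $N$. Paths of length zero are allowed. An endpoint at a time less than $N$ is a \emph{stop}. The levels of the endpoints at time $N$ form the \emph{terminal set} $I\subset[k]$.

Let $w(F)$ be the product of the edge weights of $F$. If $H$ is its set of stops, put $\eta(H)=\prod_{(j-1,i)\in H}\eta_j$. Define
\begin{equation}\label{eq:lambda}
 W_k(I):=\max_{F\text{ with terminal set }I}\eta(H)\,w(F),\qquad
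 \lambda_{k,i}:=\frac{W_k(I_i)}{W_k([k])}\quad(1\le i\le k).
\end{equation}
For $k>N$ and $i\le N$ we set $\lambda_{k,i}:=\lambda_{N,i}$.
\end{definition}

Every $I\subset[k]$ occurs as a terminal set: let the path from $(N-i,0)$ rise at every step for $i\in I$, and stop the other paths at once. Thus $0<\lambda_{k,i}<\infty$. A configuration is determined by its edges, so there are at most
\[
 M:=2^{2N^2}
\]
configurations. Disjoint paths keep their vertical order as long as both are present. In particular, of two paths present at the same time, the one that started earlier is the higher.

\subsection{The cost as a ratio of minors}

Let $H\subset\{0,\dots,N-1\}\times\{0,\dots,k-1\}$ and $I\subset[k]$, with $|H|+|I|=N$. Let $\Delta(H,I)$ be the determinant of the following $N$ linear forms in $u\in\R^N$: the $x_t^i$ with $(t,i)\in H$, in lexicographic order, and then the $x_N^i$ with $i\in I$, in increasing order.

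We use the general form of the path lemma \cite[Lemma~1]{Li}; see also \cite[Theorem~10.13.1]{Kr}. In a finite acyclic weighted graph, the determinant of the matrix of path sums from $N$ sources to $N$ targets equals the sum, over vertex-disjoint systems of paths joining the sources to the targets, of the weight of the system times the sign of the induced permutation. Here this gives
\begin{equation}\label{eq:LGV}
 \Delta(H,I)=\sum_F\operatorname{sgn}(F)\,w(F),
\end{equation}
summed over the configurations with stops $H$ and terminal set $I$. The sign depends only on which source is joined to which endpoint. Define
\[
 D:=\max_{|H|=N-k}\eta(H)\,|\Delta(H,[k])|,\qquad
 D(d):=\max_{|H|=N-k+1}\eta(H)\Bigl|\sum_{i=1}^k(-1)^id_i\,\Delta(H,I_i)\Bigr|.
\]
The next lemma is a form of the maximal-volume principle.

\begin{lemma}\label{lem:volume}
We have $D>0$, and for every $d\in\R^k$,
\[
 \frac{D(d)}{ND}\le\Gamma_k(d)\le\frac{D(d)}{D}.
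\]
\end{lemma}

\begin{proof}
For $v=(j-1,i)$ with $i<k$, put $f_v(u)=\eta_jx_{j-1}^i$, and let $Eu=x_N$. Write $f_H$ for the matrix with rows $f_v$, $v\in H$. Then $D$ is the largest modulus of a determinant with rows $f_H,E$. It is positive because $E$ is onto and the $f_v$ include the forms $\eta_ju_j$. Expansion along the last column shows that $D(d)$ is the largest modulus of
\[
 \det\begin{pmatrix}f_H&0\\E&d\end{pmatrix},\qquad|H|=N-k+1.
\]
If $Eu=d$, a column operation replaces the last column by $(-f_Hu,0)^\top$. Expanding again gives $D(d)\le ND\max_v|f_v(u)|$, which proves the lower bound.

For the upper bound, let $H_0$ attain $D$, and solve $f_{H_0}u=0$, $Eu=d$. If $v\notin H_0$, the same expansion for $H=H_0\cup\{v\}$ has a single term, of modulus $|f_v(u)|D$. Hence $|f_v(u)|\le D(d)/D$ for all $v$.
\end{proof}

Replacing each signed sum by its largest term would now give the ratios \eqref{eq:lambda}. For an individual minor this replacement is not valid.

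\begin{example}[A minor that cancels]\label{ex:cancel}
Let $k=3$, $N=5$, and let all weights be $1$. Then
\[
 x_5^3=x_2^2+x_3^2+x_4^2=3x_3^2+u_3,
\]
where the superscripts are levels. Hence $\Delta(H,[3])=0$ for $H=\{(2,0),(3,2)\}$. Yet configurations with these stops and this terminal set exist.
\end{example}

\section{Why the leading terms do not cancel}\label{sec:cancel}

We show that the sum \eqref{eq:LGV} has the size of its largest term when the weights are far from $1$ and $H$ is chosen optimally. The restriction on the weights is removed in Section~\ref{sec:main} by scaling.

\subsection{Profiles and the lowering of paths}

The \emph{profile} of a configuration is $\pi=(\pi_1,\dots,\pi_N)$, where $\pi_j$ is the number of its edges at step $j$. Put $\pi_0=0$. The number of stops at time $j-1$ is $\pi_{j-1}+1-\pi_j$. So $H$ determines $\pi$, and $\pi$ determines $\eta(H)$, which we also denote by $\eta(\pi)$.

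Throughout this section the profile is fixed. Call a time $j$ \emph{saturated} if $\pi_t=k$ for some $t\le j$. In that case every configuration has a path at $(j,k)$, and this path stays at level $k$ until time $N$.

Let $R_j\subset\{0,\dots,k\}$ be the set of levels of the tails of the edges at step $j$, and let $O_j\subset[k]$ be the set of levels of their heads. Put $O_0=\varnothing$. Configurations correspond bijectively to the sequences $R_1,O_1,\dots,R_N,O_N$ with $|R_j|=|O_j|=\pi_j$ such that
\begin{itemize}
\item[(C1)] $R_j\subset O_{j-1}\cup\{0\}$, and $k\in R_j$ whenever $k\in O_{j-1}$;
\item[(C2)] for each $p$, the $p$th smallest element of $O_j$ exceeds that of $R_j$ by $0$ or $1$.
\end{itemize}
Let $V_j(X)$ be the largest product of edge weights over the initial segments of such a sequence that obey (C1)--(C2) and end with $O_j=X$. The segments need not extend to time $N$. Define $U_j(X)$ in the same way for segments ending with $R_j=X$; only steps $1,\dots,j-1$ contribute to it. A maximum over the empty set is $0$. Thus $W_k(I)$ is the maximum of $\eta(\pi)V_N(I)$ over all profiles.

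For two sets of the same size, write $X'\le X$ if their increasing enumerations satisfy $\xi'_p\le\xi_p$ for all $p$.

\begin{lemma}[Lowering]\label{lem:lower}
Let the weights be arbitrary positive numbers, and let $X'\le X$ have size $\pi_j$.
\begin{itemize}
\item[\rm(i)] If $X,X'\subset\{0,\dots,k\}$, then $U_j(X')\ge U_j(X)$, provided that $k\notin X\setminus X'$ or time $j-1$ is not saturated.
\item[\rm(ii)] If $X,X'\subset[k]$, then $V_j(X')\ge V_j(X)$, provided that $k\notin X\setminus X'$ or time $j$ is not saturated.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (ii) is trivial for $j=0$. We proceed by induction, and may assume each time that the right-hand side is positive.

\emph{From {\rm(ii)} at $j-1$ to {\rm(i)} at $j$.} One passes from $X$ to $X'$ by moves that replace an element $a+1$ by a nonelement $a$: always lower the smallest element that is still too high. A move with $a+1=k$ is needed only if $k\in X\setminus X'$. So it suffices to treat one move. Let $O=O_{j-1}$ belong to a segment attaining $U_j(X)$. Then $a+1\in O$. Define $O'$ as follows.
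\begin{itemize}
\item If $a\notin O\cup\{0\}$, replace $a+1$ by $a$ in $O$.
\item If $a\in O\cup\{0\}$ and $a+1<k$, let $O'=O$.
\item If $a\in O\cup\{0\}$ and $a+1=k$, then time $j-1$ is not saturated, so $|O|<k$. Replace $k$ in $O$ by any element of $[k]\setminus O$.
\end{itemize}
In each case $O'\le O$, and the pair $O',X'$ satisfies (C1). Moreover $k\in O\setminus O'$ only if $a+1=k$. Hence $U_j(X')\ge V_{j-1}(O')\ge V_{j-1}(O)=U_j(X)$.

\emph{From {\rm(i)} at $j$ to {\rm(ii)} at $j$.} Let $R=R_j=\{r_1<r_2<\cdots\}$ belong to a segment attaining $V_j(X)$. If $m_j\le1$, put $r'_p=\min\{r_p,\xi'_p\}$. Then $0\le\xi'_p-r'_p\le\xi_p-r_p$, so the step from $R'=\{r'_p\}$ to $X'$ has no more rising edges than the step from $R$ to $X$. If $m_j>1$, put $r'_p=\xi'_p-1$ when $\xi'_p<k$, and $r'_p=r_p$ when $\xi'_p=k$. The new step then has at least as many rising edges as the old one.

In both cases $(r'_p)$ is strictly increasing, (C2) holds, $R'\le R$, and the weight of step $j$ has not decreased. Also $k\in R\setminus R'$ implies $k\in X\setminus X'$, and then time $j-1$ is not saturated. Hence $U_j(R')\ge U_j(R)$, and (ii) follows.
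\end{proof}

\subsection{Nearly optimal configurations}

Put $L:=2M$. We call the weights \emph{separated} if every step $j$ is either \emph{light}, meaning $m_j\le1/L$, or \emph{heavy}, meaning $m_j\ge L$. Assume this for the rest of the section. A configuration $F$ with the fixed profile and with terminal set $I$ is \emph{nearly optimal} if $w(F)>V_N(I)/L$.

The \emph{track} from a vertex $(t,a)$ is the function
\[
 a(s):=a+\#\{\text{heavy steps }j:t<j\le s\},\qquad s\ge t.
\]
The next lemma says that a path passing below a stop must follow its track until it ends or reaches the top level.

\begin{lemma}\label{lem:rigid}
Let $F$ be nearly optimal.
\begin{itemize}
\item[\rm(a)] If $F$ has a flat edge at a heavy step $j$, then this edge is at level $k$ and time $j-1$ is saturated.
\item[\rm(b)] If a path of $F$ visits $(t,a)$, and $F$ has a stop $(t,b)$ with $b>a$, then the path does not rise at any light step $j>t$.
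\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose not, and let $a\ge1$ be the level of the lowest flat edge at step $j$. Then $a<k$ or time $j-1$ is not saturated. An edge with tail $(j-1,a-1)$ can neither be flat nor rise, so $a-1\notin R_j$. Move the tail of our edge to level $a-1$. This multiplies the weight of step $j$ by $m_j\ge L$. By Lemma~\ref{lem:lower}(i), the earlier steps can be rearranged without loss. Hence $V_N(I)\ge Lw(F)$, a contradiction.

(b) Among the counterexamples $(t,a,b,j)$, choose one with $j-t$ minimal and, subject to this, with $a$ maximal. Let $P$ be the path. It stays below level $k$ before time $j$. By (a) and minimality, $P$ is at level $a(s)$ for $t\le s<j$, and at level $a(j)+1$ at time $j$. Minimality also shows that
\begin{equation}\label{eq:nostop}
 \text{no stop lies above $P$ at a time $s$ with $t<s<j$.}
\end{equation}

We claim that no edge of $F$ has its tail at $(s,a(s)+1)$ with $t\le s<j$. Suppose that a path $Q$ contains such an edge. Being above $P$, it started before $P$, so it is present and above $P$ at time $t$. By \eqref{eq:nostop} it is still present at time $j$, at a level at least $a(j)+2$. In particular $a(s)+1<k$. By (a), $Q$ therefore rises at every heavy step in $(t,s]$. Its level at time $t$ is thus at most $a+1$, and hence equals $a+1$. Since $Q$ does not stop at time $t$, we have $b>a+1$. Between times $t$ and $j$, the path $Q$ gains more levels than there are heavy steps. So it rises at some light step $j'\in(t,j]$. The counterexample $(t,a+1,b,j')$ contradicts our choice, and the claim follows.

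By the claim and \eqref{eq:nostop}, the vertices $(s,a(s)+1)$ with $t<s<j$ are unused. Replace the part of $P$ between times $t$ and $j$ by the path through $(s,a(s)+1)$, $t\le s\le j$. It ends at the same vertex. Its edge at step $j$ is flat, and its other edges are of the same kind as before. So the weight of the steps after time $t$ is multiplied by $1/m_j\ge L$.

It remains to supply the first $t$ steps. The new set of tails at step $t+1$ is $R'=(R_{t+1}\setminus\{a\})\cup\{a+1\}$. Compare it with $R''=(R_{t+1}\setminus\{a\})\cup\{b\}$. The pair $O_t,R''$ satisfies (C1), so $U_{t+1}(R'')$ is at least the weight of the first $t$ steps of $F$. Since $a+1\le b<k$, Lemma~\ref{lem:lower}(i) gives $U_{t+1}(R')\ge U_{t+1}(R'')$. Again $V_N(I)\ge Lw(F)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sign}
Two nearly optimal configurations $F,F'$ with the same stops and the same terminal set have the same sign.
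\end{lemma}

\begin{proof}
We first show that, for every stop $(t,b)$, the two configurations occupy the same levels below $b$ at time $t$. Suppose not. Take the latest $t$ at which this fails, and the lowest level $a<b$ at which they differ. By symmetry, assume that $(t,a)$ lies on a path $P$ of $F$ and is not used by $F'$.

Let $\tau$ be the first time, from $t$ on, at which $P$ ends or reaches level $k$. Then $\tau>t$, since endpoints are common to $F$ and $F'$ and since $a<k$. By Lemma~\ref{lem:rigid}, $P$ is at level $a(s)$ for $t\le s\le\tau$. Let $c(s)$ and $c'(s)$ be the numbers of vertices of $F$ and of $F'$ at time $s$ with level at most $a(s)$. Then $c(t)-c'(t)=1$.

Let $t<s\le\tau$. No edge of $F$ or $F'$ at step $s$ goes from a level above $a(s-1)$ to a level at most $a(s)$. Indeed, such an edge would be flat at level $a(s)$, and step $s$ would be heavy. By Lemma~\ref{lem:rigid}(a), $a(s)=k$ and time $s-1$ is saturated. Then $F$ contains a flat edge into $(s,k)$, which is impossible because $P$ rises into that vertex.

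No edge of $F$ goes from a level at most $a(s-1)$ to a level above $a(s)$, since it would have to pass $P$. Sources and stops are the same in $F$ and $F'$. Therefore
\[
 c(s)-c'(s)\ge c(s-1)-c'(s-1),
\]
and so $c(\tau)>c'(\tau)$. However, $c(\tau)=c'(\tau)$ in each possible case. If $a(\tau)=k$, both numbers are determined by the profile. If $\tau=N$, both are determined by the terminal set. Otherwise $(\tau,a(\tau))$ is a stop, and equality follows from the choice of $t$. This contradiction proves the assertion.

Thus every endpoint has the same rank in $F$ and in $F'$ among the vertices occupied at its time. The paths present at a given time are ordered by their starting times. By induction on time, the same sources have paths present in $F$ and in $F'$, and each endpoint is joined to the same source. So the signs agree.
\end{proof}

\begin{proposition}\label{prop:nocancel}
Let the weights be separated, let $V_N(I)>0$, and let $H$ be the set of stops of a configuration attaining $V_N(I)$. Then $|\Delta(H,I)|\ge\frac12V_N(I)$.
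\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sign}, the nearly optimal terms in \eqref{eq:LGV} have one sign, and one of them has modulus $V_N(I)$. The moduli of the other terms add up to at most $MV_N(I)/L=V_N(I)/2$.
\end{proof}

\section{Vanishing events: exact reachability under any budget}\label{sec:main}

\subsection{The order of the cost}

For $d=\sum d_{\nu,i}e_{\nu,i}\in\cK_N\setminus\{0\}$ put
\[
 |d|:=\max|d_{\nu,i}|,\qquad
 \theta(d):=\frac{\min\{|d_{\nu,i}|:d_{\nu,i}\ne0\}}{|d|},\qquad
 \lambda(d):=\max\{\lambda_{k_\nu,i}:d_{\nu,i}\ne0\}.
\]

\begin{theorem}[Uniform two-sided estimate]\label{thm:cost}
There is a constant $C$, depending only on $N$ and the Brunovsk\'y basis, such that
\begin{equation}\label{eq:cost}
 C^{-1}\theta(d)^{N^2+1}\,|d|\,\lambda(d)\le\Lambda_{\alpha,\mm}(d)\le C\,|d|\,\lambda(d)
\end{equation}
for all $\alpha>0$, all $\mm\in(0,\infty)^N$ and all $d\in\cK_N\setminus\{0\}$. On a single chain the same estimate holds for $\Gamma_k$, with $C$ depending only on $N$.
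\end{theorem}

The proof multiplies all edge weights $m_j$ by one factor $T$. This serves two purposes. It makes the weights separated, and it produces a minor in which one coordinate of the target dominates the others.

\begin{proof}
For each chain with $d_\nu\ne0$ we have $\theta(d_\nu)^{N^2+1}|d_\nu|\ge\theta(d)^{N^2+1}|d|$. By \eqref{eq:split} and \eqref{eq:long}, it is thus enough to estimate $\Gamma_k(d)$ for $k\le N$. By homogeneity let $|d|=1$. Write $\theta=\theta(d)$ and
\[
 W^*:=\max\{W_k(I_i):d_i\ne0\},\qquad\text{so that }\lambda(d)=W^*/W_k([k]).
\]
Formula \eqref{eq:LGV} gives at once
\begin{equation}\label{eq:upper}
 D\le MW_k([k]),\qquad D(d)\le NMW^*.
\end{equation}
We prove matching lower bounds.

\emph{Scaling.} A superscript $T$ indicates that each $m_j$ has been replaced by $Tm_j$ in the edge weights. The numbers $\eta_j$ are not changed. The number of rising edges of a configuration is the sum $\sigma(H,I)\le N^2$ of the levels of its endpoints. Hence, for $T\ge1$ and every profile,
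\begin{equation}\label{eq:scale}
 \Delta^T(H,I)=T^{\sigma(H,I)}\Delta(H,I),\qquad V_N^T(I)\ge V_N(I).
\end{equation}
Given $T_0\ge1$, each $j$ satisfies $Tm_j\in(1/L,L)$ for at most one of the $N+1$ values $T=T_0L^{2p}$, $0\le p\le N$. So there is $T\in[T_0,T_0L^{2N}]$ for which the weights $T\mm$ are separated.

\emph{The denominator.} Choose such a $T$ for $T_0=1$, and a profile $\pi$ with $\eta(\pi)V_N([k])=W_k([k])$. Proposition~\ref{prop:nocancel} gives a set $H$ with this profile and $|\Delta^T(H,[k])|\ge\frac12V_N^T([k])$. By \eqref{eq:scale},
\begin{equation}\label{eq:den}
 D\ge\tfrac12L^{-2N^3}W_k([k]).
\end{equation}

\emph{The numerator.} Choose $i_0$ with $d_{i_0}\ne0$ and a profile $\pi$ such that $\eta(\pi)V_N(I_{i_0})=W^*$. Let $\Sigma=\{i:d_i\ne0\}$, with the index $k$ removed if time $N$ is saturated. In the saturated case no configuration with profile $\pi$ has terminal set $I_k$. Hence $i_0\in\Sigma$, and for every $H$ with profile $\pi$ only the indices in $\Sigma$ contribute to the sum in the definition of $D(d)$.

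Let $r=\max\Sigma$. For $i\in\Sigma$ we have $I_r\le I_i$. Also $k\in I_i\setminus I_r$ is possible only if $r=k$, and then time $N$ is not saturated. Lemma~\ref{lem:lower}(ii), which holds for all positive weights, gives
\begin{equation}\label{eq:mono}
 V_N^T(I_i)\le V_N^T(I_r)\qquad(i\in\Sigma,\ T>0).
\end{equation}
Now take $T_0=8M/\theta$ and choose $T$ as above. Let $H$ be the set of stops of a configuration attaining $V_N^T(I_r)$, a number that is positive by \eqref{eq:mono}. By \eqref{eq:LGV}, \eqref{eq:mono} and Proposition~\ref{prop:nocancel},
\[
 |\Delta^T(H,I_i)|\le MV_N^T(I_r)\le2M|\Delta^T(H,I_r)|\qquad(i\in\Sigma).
\]
Since $\sigma(H,I_i)-\sigma(H,I_r)=r-i$, undoing the scaling gives
\[
 |\Delta(H,I_i)|\le2MT^{\,i-r}|\Delta(H,I_r)|\qquad(i\in\Sigma).
\]
We have $\sum_{i<r}2MT^{i-r}\le4M/T\le\theta/2$, while $|d_r|\ge\theta$ and $|d_i|\le1$. The term with index $r$ therefore dominates, and
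\begin{equation}\label{eq:num}
 D(d)\ge\frac\theta2\,\eta(\pi)|\Delta(H,I_r)|
 \ge\frac\theta4\,T^{-N^2}\eta(\pi)V_N^T(I_r)
 \ge\frac\theta4\Bigl(\frac{\theta}{8ML^{2N}}\Bigr)^{N^2}W^*.
\end{equation}
The last step uses $V_N^T(I_r)\ge V_N^T(I_{i_0})\ge V_N(I_{i_0})$. Inserting \eqref{eq:upper}, \eqref{eq:den} and \eqref{eq:num} into Lemma~\ref{lem:volume} completes the proof.
\end{proof}

\begin{remark}[The dependence on the target is necessary]\label{rem:theta}
Let $k=N=2$, $\mm=(1,\eps)$ and $\alpha>1$, with $\eps$ small. Then $\lambda_{2,1}=\eps^{-\alpha}$ and $\lambda_{2,2}=\eps^{-1-\alpha}$. The moving target $e_1+\eps e_2$ is reached with $u=(1,0)$ at the smaller cost $\eps^{1-\alpha}$. So the factor involving $\theta(d)$ cannot be omitted from \eqref{eq:cost}. We do not claim that its exponent is optimal.
\end{remark}

\subsection{Krylov form}

Let $\mm(\eps)\in(0,\infty)^N$ be any family of weights, and let $\phi(\eps)>0$ be any function. No continuity or monotonicity in $\eps$ is assumed. Write $\Lambda_\eps=\Lambda_{\alpha,\mm(\eps)}$. With $O(\cdot)$ referring to $\eps\downarrow0$, define
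\begin{align*}
 \cB(\phi)&:=\{d\in\R^n:\Lambda_\eps(d)=O(\phi(\eps))\},\\
 \cY(\phi)&:=\{(i,r):1\le i\le N,\ r\ge1,\ \lambda_{i+r-1,i}=O(\phi(\eps))\}.
\end{align*}

\begin{theorem}[Krylov characterization for arbitrary weights and budgets]\label{thm:main}
For every $\alpha>0$,
\begin{equation}\label{eq:main}
 \cB(\phi)=\sum_{(i,r)\in\cY(\phi)}\cK_i\cap\cS_r .
\end{equation}
The set $\cY(\phi)$ does not depend on $(A,B)$, and it is closed under decreasing either index within the positive integers. Neither $\cY(\phi)$ nor $\cB(\phi)$ changes if each $m_j(\eps)$ is multiplied by a factor bounded above and bounded away from zero.
\end{theorem}

No controllability assumption is made, and an empty sum means $\{0\}$.

\begin{proof}
Take a trajectory of the chain of length $k$ that reaches $e_i$. If $i<k$, discarding the top coordinate gives $\Gamma_{k-1}(e_i)\le\Gamma_k(e_i)$. If $i>1$, regarding $x^1$ as the control gives $\Gamma_{k-1}(e_{i-1})\le\Gamma_k(e_i)$. By Theorem~\ref{thm:cost}, $\Gamma_k(e_i)$ is comparable to $\lambda_{k,i}$ uniformly in $\eps$. Hence $\cY(\phi)$ is closed under decreasing $r$ or $i$.

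Again by Theorem~\ref{thm:cost}, $\cB(\phi)$ is the span of those $e_{\nu,a}$ for which $(a,k_\nu-a+1)\in\cY(\phi)$. By \eqref{eq:basis}, the right-hand side of \eqref{eq:main} is the span of those $e_{\nu,a}$ for which $(a,k_\nu-a+1)$ is at most some element of $\cY(\phi)$ in both coordinates. By the first paragraph, these two sets of basis vectors coincide.

Finally, each $W_k(I)$ is a maximum of finitely many monomials in the weights. Bounded factors in the weights therefore change each $\lambda_{k,i}$ by a bounded factor.
\end{proof}

\subsection{Bounded cost}

For a constant budget and $\alpha>1$, the sum \eqref{eq:main} reduces to two terms. The quickest way to see this is to repeat the compactness argument of \cite[Theorem~5.2]{F}.

\begin{proposition}\label{prop:bounded}
Let $\alpha>1$ and $\varnothing\ne J\subset\{1,\dots,N\}$. Suppose that $m_j(\eps)\to0$ for $j\in J$ and that the other weights are fixed. Put $q=N-\max J$. Let $p$ be the greatest length of a run of consecutive events that lie outside $J$ and precede $\max J$, with $p=0$ if there is none. Then
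\[
 \cB(1)=(\cK_p\cap\cS_1)+\cK_q .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:split} and \eqref{eq:basis}, it suffices to consider one chain, of length $k$. Call a sequence of states \emph{compatible} if it obeys \eqref{eq:chain} for $j\notin J$ and satisfies $x_j=x_{j-1}\in\R e_k$ for $j\in J$. Such a sequence is a trajectory for every $\eps$, with $u_j=0$ for $j\in J$, and its cost does not depend on $\eps$. Conversely, a bound on the cost gives $|x_{j-1}^i|\le Cm_j^{\alpha-1}$ for $0\le i<k$. All controls and states are then bounded, and a subsequence converges to a compatible sequence with the same target.

A run of $\rho$ fixed events starting at $y\in\R e_k$ reaches exactly $y+\Span\{e_i:i\le\min\{\rho,k\}\}$. So the possible states of a compatible sequence at time $\max J$ form $\R e_k$ if $p\ge k$, and $\{0\}$ otherwise. The last $q$ events add the span of the $e_i$ with $i\le\min\{q,k\}$.
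\end{proof}

For $J=\{\ell\}$ we have $p=\ell-1$, and we recover \eqref{eq:old}. The bounded-cost space does not depend on the relative speeds of the vanishing events. The blow-up rates do, as we now show.

\section{Blow-up rates and the two degeneration mechanisms}\label{sec:rates}

\subsection{Power-law weights}

Let $m_j(\eps)=c_j\eps^{\gamma_j}$ with $c_j>0$ and $\gamma_j\ge0$. Charge a configuration $\gamma_j$ for each rising edge at step $j$, and $(1-\alpha)\gamma_j$ for each stop at time $j-1$. Let $\omega_k(I)$ be the least total charge of a configuration with terminal set $I$. This is a minimum-cost flow problem with unit vertex capacities in an acyclic network with $O(Nk)$ vertices. Put
\[
 \beta_{k,i}:=\omega_k([k])-\omega_k(I_i)\quad(k\le N),\qquad
 \beta_{k,i}:=\beta_{N,i}\quad(k>N).
\]

\begin{corollary}[Exact exponent]\label{cor:power}
Let $\alpha>0$ and $d\in\cK_N\setminus\{0\}$, and put $\beta(d)=\max\{\beta_{k_\nu,i}:d_{\nu,i}\ne0\}$. For the weights above, the limit
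\[
 \lim_{\eps\downarrow0}\eps^{\beta(d)}\Lambda_\eps(d)
\]
exists and lies in $(0,\infty)$. The exponent $\beta(d)$ does not depend on the $c_j$, and it is a continuous piecewise linear function of $(\gamma_1,\dots,\gamma_N)$.
\end{corollary}

\begin{proof}
We have $W_k(I)\asymp\eps^{\omega_k(I)}$, and hence $\lambda_{k,i}\asymp\eps^{-\beta_{k,i}}$. By Theorem~\ref{thm:cost}, the function $\eps^{\beta(d)}\Lambda_\eps(d)$ stays between two positive constants for small $\eps$. It is first-order definable, with parameters, in the real exponential field, which is o-minimal \cite{Wi}. A definable function of one variable is monotone on some interval $(0,\eps_0)$ \cite[Chapter~3]{vdD}. So the limit exists. The last assertion holds because each $\omega_k(I)$ is a minimum of finitely many linear forms in the $\gamma_j$.
\end{proof}

\subsection{One vanishing event: all exponents}

We return to the setting of \cite{F}. Put
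\[
 \cC:=\sum_{i,r\ge1,\ i+r\le N}\cK_i\cap\cS_r,\qquad
 h(d):=\min\{h\ge0:d\in\cC+\cK_{N-\ell+h}\}\quad(d\in\cK_N).
\]
Then $0\le h(d)\le\ell$. By \eqref{eq:basis}, $\cC$ is the span of the chains of length at most $N-1$.

\begin{theorem}\label{thm:one}
Let $\alpha>1$ and $m_\ell=\eps$, and let the other weights be fixed. For every $d\in\cK_N\setminus\cB_\ell$ there is $c>0$ such that
\[
 \Lambda_\eps(d)\sim c\,\eps^{1-\alpha-h(d)}\qquad(\eps\downarrow0).
\]
\end{theorem}

\begin{proof}
Put $q=N-\ell$. By Corollary~\ref{cor:power}, it suffices to find the exponent $\beta_{k,i}$ of $\Gamma_k(e_i)$. If $i\le q$ or $i=k\le\ell-1$, the cost is bounded by Proposition~\ref{prop:bounded}. Exclude these cases.

\emph{Short chains: if $k\le N-1$, then $\beta_{k,i}=\alpha-1$.} Set $u_\ell=0$. The map from the other controls to $x_N$ is continuous in $\eps\ge0$ and is onto at $\eps=0$. So $e_i$ is reached with bounded controls and states, at cost $O(\eps^{1-\alpha})$.

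If $\beta_{k,i}<\alpha-1$, there are trajectories reaching $e_i$ with $x_{\ell-1}^a\to0$ for $0\le a<k$. Then $x_\ell=x_{\ell-1}^ke_k+o(1)$, and $x_{\ell-1}^k=0$ unless $k\le\ell-1$. The homogeneous dynamics fixes $e_k$, and the later controls affect only the first $q$ coordinates. Since $i>q$, the condition $x_N^i=1$ forces $i=k\le\ell-1$, which we excluded.

\emph{Long chains: if $k\ge N$, then $\beta_{k,i}=\alpha-1+h$, where $h=i-q\ge1$.} We may take $k=N$. The polynomials $X_j(s)=\sum_{a=1}^Nx_j^as^{a-1}$ satisfy
\[
 X_j=(1+m_js)X_{j-1}+m_ju_j,\qquad X_N=s^{i-1}.
\]
So the trajectory is unique and is obtained by repeated division with remainder. The polynomial $X_\ell$ has degree $h-1$. Neither it nor the later states and controls depend on $\eps$. Therefore
\[
 |u_\ell|=\eps^{-1}|X_\ell(-1/\eps)|\asymp\eps^{-h}.
\]
The coefficients of $X_{\ell-1}$ are $O(\eps^{1-h})$, and so are all earlier states and controls. The cost is thus of the order of $\eta_\ell|u_\ell|\asymp\eps^{1-\alpha-h}$.

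Finally, $h(d)$ is the largest value of $i-q$ over the nonzero coordinates $d_{\nu,i}$ with $k_\nu\ge N$ and $i>q$, and it is $0$ if there are none. In the latter case, $d\notin\cB_\ell$ has a nonzero coordinate covered by the short-chain case. In both cases $\beta(d)=\alpha-1+h(d)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:one} decides when the lower bounds of \cite{F} give the true order. If $d\in\cK_N\setminus\cK_{N-1}$, then $h(d)=\ell$, because $\cC\subset\cK_{N-1}$. So the range-loss bound $\eps^{-\alpha}$ has the right order exactly when $\ell=1$. If $d\in\cK_{N-1}\setminus\cB_\ell$, the compatibility-loss bound $\eps^{1-\alpha}$ has the right order exactly when $d\in\cC+\cK_{N-\ell}$. On the chain of length $N$, the targets $e_{N-\ell+h}$ realize every value $h=1,\dots,\ell$.
\end{remark}

\section{Position--velocity benchmark}\label{sec:benchmark}

Consider the double integrator with three events from \cite[Section~7]{F}. It is the chain with $k=2$ and $N=3$, with velocity at level $1$ and position at level $2$.

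\begin{proposition}\label{prop:bench}
For $\alpha>0$ and $\mm\in(0,1]^3$, the costs of a unit position target and of a unit velocity target are comparable, with absolute constants, to
\begin{align*}
 \lambda_{2,2}&=\frac{\max\{m_1^\alpha,\ m_2^\alpha,\ m_3^\alpha,\ m_1^\alpha m_2^{1-\alpha}m_3^\alpha\}}
 {\max\{m_1^\alpha m_2^{1+\alpha},\ m_1^\alpha m_3^{1+\alpha},\ m_2^\alpha m_3^{1+\alpha}\}},\\[1ex]
 \lambda_{2,1}&=\frac{\max\{m_1^\alpha m_2,\ m_1^\alpha m_3,\ m_2^\alpha m_3,\ m_1^\alpha m_2^{1+\alpha}m_3^{1-\alpha}\}}
 {\max\{m_1^\alpha m_2^{1+\alpha},\ m_1^\alpha m_3^{1+\alpha},\ m_2^\alpha m_3^{1+\alpha}\}},
\end{align*}
respectively.
\end{proposition}

\begin{proof}
Divide the weight of each configuration by $\eta_1\eta_2\eta_3$. A path that stops at its source then contributes $1$. A path that enters level $1$ at step $s$ contributes $m_s^\alpha$. This is multiplied by $m_j$ if the path rises to level $2$ at step $j$, and by $m_j^{1-\alpha}$ if it stops at $(j-1,1)$. The time intervals that the paths spend at level $1$ must be disjoint.

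For each terminal set, the configurations give the monomials in the corresponding maximum above, together with the following ones:
\[
\begin{array}{ll}
 I=\{1\}:& m_1^\alpha m_2,\quad m_1^\alpha m_3,\quad m_2^\alpha m_3,\quad m_1^\alpha m_2m_3;\\[0.5ex]
 I=\{2\}:& m_1^\alpha m_2m_3;\\[0.5ex]
 I=\{1,2\}:& m_1^\alpha m_2m_3^\alpha,\quad m_1^\alpha m_2^{1+\alpha}m_3,\quad m_1^\alpha m_2m_3^{1+\alpha}.
\end{array}
\]
These additional monomials are dominated, since $m_j\le1$ and $m_2m_3^\alpha\le\max\{m_2,m_3\}^{1+\alpha}$. Now apply Theorem~\ref{thm:cost}.
\end{proof}

Let $\alpha>1$. For $\mm=(a,\eps,b)$ with $a,b\le1$ and small $\eps$, the first formula gives $\lambda_{2,2}=\eps^{1-\alpha}/b$. This agrees with the asymptotics obtained from \cite[Proposition~7.1]{F}.

Now let two events vanish, with $\mm=(1,\eps^\gamma,\eps)$ and $\gamma>0$. The bounded-cost space is $\{0\}$ for every $\gamma$. The exponents are
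\[
 \beta_{2,2}=\begin{cases}
 (1+\alpha)\gamma,&\gamma\le1,\\
 1+\alpha,&1\le\gamma\le\alpha/(\alpha-1),\\
 1+(\alpha-1)\gamma,&\gamma\ge\alpha/(\alpha-1),
 \end{cases}
 \qquad
 \beta_{2,1}=\max\bigl\{\alpha-1,\ \alpha\min\{\gamma,1\}\bigr\}.
\]
The three regimes for position have different causes. In the first, the middle event has to create the displacement. In the second, the last event creates it and must also remove the velocity. In the third, the main expense is to carry that velocity through the very small middle event.

Velocity is the more expensive target when $\gamma<(\alpha-1)/(\alpha+1)$, and position when $\gamma>(\alpha-1)/(\alpha+1)$. At the crossing value, Corollary~\ref{cor:power} shows that every fixed nonzero combination of the two has the same exponent $\alpha-1$.

\section{Discussion and conclusions}\label{sec:discussion}

For a fixed target and a fixed number of events, the order of the regularity cost is determined by two separate pieces of information. One is the position of the target relative to the spaces $\cK_i\cap\cS_r$. The other is the array $\lambda_{k,i}$, which depends only on the clock and on $\alpha$. Special ratios between the weights can make individual minors vanish, but they cannot change this order. This is why the independence from the remaining weights, found in \cite{F} for bounded cost and one vanishing event, persists for every budget and any number of vanishing events.

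The results concern constant coefficients, finitely many atoms, unconstrained controls and the zero initial state. The constants in Theorem~\ref{thm:cost} depend on $N$, and we have not tried to optimize them. Corollary~\ref{cor:power} proves that the leading coefficient exists but does not evaluate it. Estimates that are uniform in $N$, and a sharp description for targets that move with the weights as in Remark~\ref{rem:theta}, remain to be found.

\end{document}
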